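# The Price of Exactness in the Relaxed Interior Method

Claude

*Autonomous unpublished manuscript*

**Summary.** Falk's interior method uses a concave penalty term which vanishes on the boundary, and it may reach the solution at a positive value $r^*$ of its parameter. We determine what this property costs a method which follows the trajectory. Suppose that the term is chosen before the data and must guarantee that $r^*$ is at least $e^{-B}$ times the sum of the Lagrange multipliers. Consider normalized linear programs with $m$ constraints and a point whose slacks are at least $e^{-L}$, solved to accuracy $e^{-L}$. For the best term, the worst-case number of line segments needed to approximate the trajectory within a factor 2 in every constraint is $L\sqrt{mL/B}$, up to powers of $\log(mL)$. This is proved for $1\le B\le L/1000$ and $m,L\ge 1000\log_2^2(mL)$. The upper bound is attained by Newton's method with an explicit term which does not depend on $L$.

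## 1. Introduction

Penalty methods are valued for two different reasons. Some are *exact*: a single finite, nonzero value of the parameter yields the solution. Others have a trajectory which is *easy to follow*. The leading example of the second kind is the logarithmic barrier, with which $O(\sqrt m\,L)$ Newton steps solve a suitably normalized linear program with $m$ constraints to accuracy $e^{-L}$ (RENEGAR [14], NESTEROV and NEMIROVSKII [13]).

The method of FALK [10] contains instances of both kinds. To minimize $\Phi(x)$ subject to $g(x)\ge0$, it minimizes $\Phi(x)-r\pi(g(x))$, where the concave penalty term $\pi$ is zero on the boundary. The solution is reached when $r$ has decreased to a threshold $r^*\ge 0$. FALK proposes three terms: the minimum, the geometric mean and the harmonic mean of the $g_i$. The geometric mean reproduces the logarithmic trajectory, but its threshold may be zero. The other two are exact. However, the minimum is not differentiable, and the harmonic mean gives the trajectory of the inverse barrier, for which the bounds of DEN HERTOG, ROOS and TERLAKY [7] are not polynomial.

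We ask whether one penalty term can have both merits, and at what cost. It can, and the cost is that $L$ is replaced by $L^{3/2}$. We construct a smooth term with $r^*\ge e^{-B}\sum\lambda_i$, where the $\lambda_i$ are the multipliers, whose trajectory is followed in about $L\sqrt{mL/B}$ Newton steps. We then show that no term with this guarantee, if chosen before the data, has trajectories which can always be approximated by substantially fewer line segments. Here logarithmic factors are ignored, and the parameters lie in the range given in the summary. The lower bound does not require the term to be smooth, symmetric, separable or homogeneous.

Exactness of interior functions has been studied by EVTUSHENKO and ZHADAN [9], and concave gauges as penalties by BARBARA and CROUZEIX [4]. Theorem 1 below is an elementary statement in their spirit. A barrier $\sum g_i^{-p}$ is known to give polynomial bounds when $p$ is made small according to the size of the data [7], a device also used in [6]. The guaranteed threshold then tends to zero with $p$. Our term combines all these exponents, and is analyzed by the self-concordance technique of [13].

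Lower bounds for the logarithmic trajectory were obtained from redundant constraints by DEZA, NEMATOLLAHI and TERLAKY [8], and by tropical methods in [1]. General self-concordant barriers are treated in [3], and the counting of segments is developed in [2]. Those results concern trajectories whose cost grows at most linearly in $L$. Our polytope adapts the folding construction of BEN-TAL and NEMIROVSKI [5] (see also [11]) from the circle to the hyperbola. A random scaling of its constraints allows us to treat an arbitrary term.

Section 2 fixes the definitions and Section 3 states the main theorem. The two bounds are proved in Sections 4 and 5. Section 6 discusses their scope, and Section 7 gives an example.

## 2. Definitions and Assumptions

We consider the problem

$$\text{minimize }\Phi(x)\quad\text{subject to}\quad g(x)\ge0,\ x\in E^n, \tag{2.1}$$

where $g=(g_1,\dots,g_m)$ and $m\ge2$. Put $G=\{x:g(x)\ge0\}$ and $G^0=\{x:g(x)>0\}$. We assume that $\Phi$ is convex, each $g_i$ is concave, $G^0\neq\emptyset$, and there is a solution $x^*$, with value $\Phi^*$. There is then a multiplier vector $\lambda\ge0$ with $\Phi(x)-\Phi^*\ge\sum\lambda_ig_i(x)$ for all $x$.

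A *penalty term* is a continuous concave function $\pi$ on $(E^m)^+$ which is zero on the boundary and positive in the interior. These are the conditions of [10] for a term which is to serve all problems with $m$ constraints. We normalize by $\pi(1,\dots,1)=1$. Concavity, nonnegativity and $\pi(0)=0$ imply that

$$\begin{aligned}
&\text{a) }\pi\text{ is nondecreasing in each coordinate},\\
&\text{b) }\pi(s\xi)\le s\pi(\xi)\text{ if }s\ge1,\\
&\text{c) }\pi(\xi)\ge\min\xi_i\text{ if }\min\xi_i\le1.
\end{aligned}\tag{2.2}$$

As in [10], the penalty function, the auxiliary function and the threshold are

$$\theta(x,r)=\Phi(x)-r\pi(g(x)),\qquad \varrho(r)=\inf_{x\in G}\theta(x,r),\qquad r^*=\inf_{x\in G^0}\frac{\Phi(x)-\Phi^*}{\pi(g(x))}.$$

For $0<r<r^*$ the minimizers of $\theta(\cdot,r)$ over $G$ are precisely the solutions of (2.1). The *trajectory* is the set of points of $G^0$ which minimize $\theta(\cdot,r)$ over $G$ for some $r>0$. Each such point maximizes $\pi(g(\cdot))$ among the feasible points having the same value of $\Phi$.

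We say that (2.1) has *size $L$* if $G$ is bounded, $\Phi$ is linear, each $g_i$ is affine or concave quadratic, and

$$\begin{aligned}
&\text{a) }g_i\le1\text{ on }G\text{ for all }i,\\
&\text{b) some point }x^0\text{ has }g_i(x^0)\ge e^{-L}\text{ for all }i,\\
&\text{c) }\Phi-\Phi^*\le1\text{ on }G.
\end{aligned}\tag{2.3}$$

For such a problem, a collection of line segments *shadows* the trajectory if the following holds. For every value $\phi\ge\Phi^*+e^{-L}$ taken by $\Phi$ on the trajectory, there are a trajectory point $X$ with $\Phi(X)=\phi$ and a point $x$ on one of the segments such that

$$\tfrac12g_i(X)\le g_i(x)\le2g_i(X)\qquad(i=1,\dots,m).\tag{2.4}$$

Throughout, $\log$ is the natural logarithm, $\Lambda=\log_2(mL)$, and the constants implied by $O(\cdot)$ are absolute.

## 3. The General Approach

We define the *defect* of a penalty term by

$$B(\pi)=\sup_{\xi>0}\ \log\frac{\pi(\xi)}{\min\xi_i}.$$

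The minimum, the harmonic mean and the geometric mean have defects $0$, $\log m$ and $+\infty$ respectively. The first theorem shows that the defect measures exactness.

**Theorem 1.** *Every problem (2.1) satisfies $r^*\ge e^{-B(\pi)}\sum\lambda_i$, and the factor $e^{-B(\pi)}$ cannot be increased. If $B(\pi)=+\infty$, then $r^*=0$ for some linear program with $\lambda\ne0$.*

*Proof.* For $x\in G^0$ we have

$$\Phi(x)-\Phi^*\ge\Big(\sum\lambda_i\Big)\min g_i(x)\ge\Big(\sum\lambda_i\Big)e^{-B(\pi)}\pi(g(x)).$$

Conversely, let $\xi>0$ have smallest coordinate $\xi_i$. Minimize $x\in E^1$ with $g_i=x$ and $g_j=\xi_j+\xi_i-x$ for $j\neq i$. Here $\sum\lambda_j=1$, and the point $x=\xi_i$ shows that $r^*\le\xi_i/\pi(\xi)$.

If $B(\pi)=+\infty$, then by (2.2a,b) there is an $i$ for which $\pi(1,\dots,s,\dots,1)/s$, with $s$ in place $i$, is unbounded on $(0,1]$. The problem of minimizing $x$ with $g_i=x$ and $g_j=2-x$ for $j\ne i$ then has $r^*=0$. This proves the theorem.

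For a given term, consider the least number of segments which suffices to shadow the trajectory of each linear program of size $L$ with $m$ constraints. Let $N(m,L,B)$ be the minimum of this number over all terms of defect at most $B$.

**Theorem 2.** *There are absolute constants $K_1,K_2>0$ such that, whenever*

$$\min(m,L)\ge1000\Lambda^2,\qquad 1\le B\le L/1000,\tag{3.1}$$

*we have*

$$K_1\Lambda^{-3}\,L\sqrt{mL/B}\ \le\ N(m,L,B)\ \le\ K_2\Lambda^{5/2}\,L\sqrt{mL/B}.$$

This is the combination of Theorems 5 and 7 below. The following consideration motivates both proofs. Locally, a term acts like a logarithmic barrier in which constraint $i$ has the weight $\partial\log\pi/\partial\log\xi_i$. If the least weight is $w$, one expects to need $w^{-1/2}$ steps to halve the error. Now multiply all coordinates of $\xi$ except the smallest by $e^L$. This raises $\log\pi$ by at most $B$, so the weights of these coordinates are on average at most about $B/(mL)$. We shall construct a term whose weights are never much smaller than this, and a linear program in which such weights force the expected number of steps.

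## 4. The Structure of an Exact Term

For $p>0$ let $M_p(\xi)=\big(\frac1m\sum\xi_i^{-p}\big)^{-1/p}$. This mean is concave and homogeneous of degree one, and $\min\xi_i\le M_p(\xi)\le m^{1/p}\min\xi_i$. Given $B\ge1$, put

$$p=\frac{2\log m}{B},\qquad p_j=2^{-j}p,\qquad \beta_0=\log2,\qquad \beta_j=\frac{2^{-j}}{j(j+1)}\quad(j\ge1).$$

Then $\sum\beta_j=1$ and $\sum\beta_j/p_j=(1+\log2)/p$. Define

$$\pi_B(\xi)=\prod_{j=0}^\infty M_{p_j}(\xi)^{\beta_j}.\tag{4.1}$$

This function is homogeneous of degree one and has a concave logarithm, so it is concave. Also $\min\xi_i\le\pi_B(\xi)\le e^B\min\xi_i$. Extended by zero to the boundary, it is therefore a penalty term of defect at most $B$.

In the rest of this section, (2.1) has size $L$, with $1\le B\le L$ and $L\ge\log m$. Put

$$F(x)=-\log\pi_B(g(x)),\qquad R=\{x\in G^0:F(x)\le2L+4\}.$$

The set $R$ is compact and convex. Primes denote derivatives along a line $x+sd$.

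**Theorem 3.** *There is a number $\kappa\ge16$, with $\kappa=O(\Lambda^5mL/B)$, such that $f=\kappa F$ has a positive definite Hessian on $G^0$ and satisfies, at each point of $R$ and in each direction,*

$$|f'''|\le2(f'')^{3/2},\qquad (f')^2\le\kappa f'',\qquad |F'|,\ |(\log g_i)'|\le\tfrac14(f'')^{1/2}.\tag{4.2}$$

*Proof.* Put $z_i=\log g_i$, $q_i=(-z_i'')^{1/2}$ and $q=\max q_i$. Along the line, $g_i$ is proportional to $1+as-bs^2$ with $b\ge0$. At $s=0$ we thus have $z_i'=a$, $q_i^2=a^2+2b$ and $z_i'''=2a^3+6ab$. Hence $|z_i'|\le q_i$ and $|z_i'''|\le2q_i^3$.

Write $F=\sum\beta_jF_j$, where $F_j=-\log M_{p_j}(g)$. For fixed $j$, let $\langle\cdot\rangle$ denote the average over $i$ with weights proportional to $g_i^{-p_j}$, and put $\zeta_i=z_i'-\langle z'\rangle$. Differentiation gives

$$F_j'=-\langle z'\rangle,\qquad F_j''=\langle q_i^2\rangle+p_j\langle\zeta^2\rangle,\qquad F_j'''=-\langle z'''\rangle+3p_j\langle\zeta z''\rangle-p_j^2\langle\zeta^3\rangle.$$

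These expressions are locally bounded uniformly in $j$, so the series for $F$ may be differentiated termwise. Put $\bar p=\max(1,p)$. Since $|\zeta_i|\le2q$, we have $|F_j'''|\le8\bar pqF_j''$, $(F_j')^2\le F_j''$ and $|F_j'|\le q$. Averaging over $j$,

$$|F'''|\le8\bar pqF'',\qquad (F')^2\le F'',\qquad |F'|\le q.\tag{4.3}$$

If $F''=0$, every $g_i$ is constant along the line. Since $G$ is bounded, this forces $d=0$.

On $R$ we have $e^{-7L}\le e^{-B-2L-4}\le g_i\le1$. Let $J$ be the least integer with $2^J\ge2+7pL$. Then each weight in the average belonging to $F_J$ is at least $1/(em)$, so that $F''\ge\beta_Jq^2/(em)$. With

$$\kappa=16e\,\bar p^{\,2}m/\beta_J$$

this reads $q\le(f'')^{1/2}/(4\bar p)$, and (4.2) follows from (4.3). Finally $\bar p=O(\Lambda)$, $2^J=O(\Lambda L/B)$ and $J=O(\Lambda)$. These give the bound on $\kappa$ and finish the proof.

Because (4.2) is available only on $R$, the usual estimates for Newton's method must be localized. Write $\|d\|_x^2=d^T\nabla^2f(x)d$, let $\|\cdot\|_x^*$ be the dual norm, and put

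$$W(x)=\{x+d:\|d\|_x\le\tfrac12\},\qquad \nu(c,x)=\|c+\nabla f(x)\|_x^*.$$

Let $x(c)$ be the minimizer of $c\cdot x+f(x)$ over $G^0$.

**Theorem 4.** *Suppose $F(x)\le2L+3$. Then $W(x)\subset R$, and on $W(x)$ each of $F,\log g_1,\dots,\log g_m$ differs from its value at $x$ by at most $\frac14$. If also $\nu(c,x)\le\frac14$, then $W(x)$ contains $x(c)$ and the Newton point*

$$x^+=x-\nabla^2f(x)^{-1}(c+\nabla f(x)),$$

*and $\nu(c,x^+)\le\frac19$.*

*Proof.* In $R$, the function $(f'')^{-1/2}$ has derivative at most 1 in absolute value. Let $\|d\|_x\le\frac12$ and $0\le s\le1$. As long as $x+sd$ remains in $R$ we therefore have $f''\le1$, and so $|F'|$ and $|(\log g_i)'|$ are at most $\frac14$. The segment thus cannot reach the boundary $F=2L+4$ of $R$. This proves the first assertion.

Now let $\nu=\nu(c,x)\le\frac14$. If $\|d\|_x=1$, the derivative of $c\cdot x+f$ along $x+sd$ at $s=\frac12$ is at least

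$$-\nu+\int_0^{1/2}(1+s)^{-2}ds=\tfrac13-\nu>0.$$

By convexity, $x(c)\in W(x)$.

The step $d=x^+-x$ has norm $\nu$, so it stays in $W(x)$. The first inequality of (4.2), used only at points of this step, gives the standard comparison [12, Theorem 4.1.6]

$$(1-s\nu)^2\nabla^2f(x)\preceq\nabla^2f(x+sd)\preceq(1-s\nu)^{-2}\nabla^2f(x).$$

Since $c+\nabla f(x^+)=\int_0^1(\nabla^2f(x+sd)-\nabla^2f(x))d\,ds$, we obtain $\nu(c,x^+)\le\nu^2/(1-\nu)^2\le\frac19$, as required.

We can now describe the algorithm. Put $\gamma=1/(9\sqrt\kappa)$, and begin with $x=x^0$ and $c=c^0=-\nabla f(x^0)$. Each iteration changes $c$ and then replaces $x$ by $x^+$. The changes are as follows.

- a) Multiply $c$ by $1-\gamma$ until $c=\sigma c^0$ with $\sigma\le e^{-L}/(100\kappa)$.
- b) Replace $c$ by $\nabla\Phi/20$.
- c) Multiply $c$ by $1+\gamma$, or by less in the last iteration, until $c=2\kappa e^L\nabla\Phi$.

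**Theorem 5.** *Let (2.1) have size $L$, with $1\le B\le L$ and $L\ge\log m$. The algorithm stops after $O(\Lambda^{5/2}L\sqrt{mL/B})$ Newton steps at a point of $G^0$ with $\Phi-\Phi^*\le e^{-L}$. The segments joining successive iterates shadow the trajectory of $\pi_B$.*

*Proof.* The number of iterations is $O(\sqrt\kappa(L+\log\kappa))$, which is of the stated order.

We first note that, for $x\in G^0$ and $y\in G$,

$$-\kappa\le-\nabla f(x)\cdot(y-x)\le4\kappa/\min g_i(x).\tag{4.4}$$

Indeed, $-\nabla F$ is a convex combination of the vectors $\nabla g_i/g_i$. The number $\nabla g_i(x)\cdot(y-x)$ is at least $-g_i(x)$ by concavity. It also equals $4g_i(\frac{x+y}2)-3g_i(x)-g_i(y)$, which is at most 4.

Next, $F(x(c))\le2L+2$ for every $c$ used. In stage a), comparison of $x(c)$ with $x^0$ gives $F(x(c))\le F(x^0)+1\le L+1$, by (4.4). In stages b) and c) we compare $x(c)$ with $y=x^*+\frac12e^{-L}(x^0-x^*)$. This point has $F(y)\le2L+\log2$ and $c\cdot(y-x^*)\le\kappa$, which gives the claim.

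We show by induction that each iteration ends with $\nu(c,x)\le\frac19$ and $F(x)\le2L+3$. Both hold initially. They imply $\|c\|_x^*\le\frac19+\sqrt\kappa$, so multiplying $c$ by any factor in $[1-\gamma,1+\gamma]$ leaves $\nu\le\frac14$.

For stage b), the inclusion $W(x)\subset G$ shows that the dual norm of a linear function is at most its oscillation on $G$. By (4.4), the last vector of stage a) therefore has dual norm at most $5\kappa e^L\sigma\le\frac1{20}$. Replacing it by $t\nabla\Phi$, for any $0\le t\le\frac1{20}$, leaves $\nu\le\frac19+\frac1{10}<\frac14$.

In all cases Theorem 4 applies to the new $c$. It gives $\nu(c,x^+)\le\frac19$ and $F(x^+)\le F(x(c))+\frac12\le 2L+3$, completing the induction.

For $c=t\nabla\Phi$ we have $c=-\nabla f(x(c))$, so (4.4) yields

$$\Phi(x(t\nabla\Phi))-\Phi^*\le\kappa/t.\tag{4.5}$$

The last iterate has $x(c)\in W(x)$, hence $t(\Phi(x)-\Phi(x(c)))\le\frac12\|c\|_x^*\le\kappa$. Its error is thus at most $2\kappa/t=e^{-L}$.

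Finally, a point $X\in G^0$ minimizes $\theta(\cdot,r)$ if and only if $\nabla\Phi+r\pi_B(g(X))\nabla F(X)=0$, that is,

$$X=x(t\nabla\Phi),\qquad t=\frac{\kappa}{r\,\pi_B(g(X))}.\tag{4.6}$$

If $\Phi(X)-\Phi^*\ge e^{-L}$, then $t\le\kappa e^L$ by (4.5). We have seen that for each such $t$ some iterate $x$ has $\nu(t\nabla\Phi,x)\le\frac14$. Then $X\in W(x)$, and (2.4) holds by Theorem 4. The theorem follows.

## 5. A Lower Bound for Every Exact Term

We first construct a polytope with few constraints and many special vertices. Let $k\ge1$ and $0<\delta\le1$, and put $T=2^k\delta$ and $\sigma_j=2^{k-j}\delta$. Define affine functions of $x=(x_0,\dots,x_{k+1})$ by $U_0=\frac12e^{-2T}$, $V_0=x_0$ and

$$U_j=e^{\sigma_j}x_j,\qquad V_j=e^{-\sigma_j}(U_{j-1}+V_{j-1}-x_j)\qquad(1\le j\le k).$$

Let $Q$ be defined by $x_{k+1}\ge0$ and the $k'=2k+3$ inequalities

$$1-x_0\ge0,\qquad u_j=U_{j-1}-x_j\ge0,\qquad v_j=V_{j-1}-x_j\ge0\qquad(1\le j\le k+1).\tag{5.1}$$

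The objective is $\Phi(x)=x_0$.

By backward induction, all $x_j,U_j,V_j$ are nonnegative on $Q$, and positive if $x_{k+1}>0$. Also

$$U_j+V_j\le e^T(U_0+V_0)\le2e^T,\tag{5.2}$$

so $Q$ is bounded. The objective takes all values in $[0,1]$, and its unique minimizer is $x=0$.

The products $P_j=U_jV_j$ satisfy

$$P_j=P_{j-1}-u_jv_j\quad(1\le j\le k),\qquad x_{k+1}^2\le P_k\le P_0.\tag{5.3}$$

When $x_{k+1}>0$, put $t_j=\frac12\log(V_j/U_j)$. The numbers $x_j$ and $U_{j-1}+V_{j-1}-x_j$ equal $\sqrt{P_j}\,e^{\mp(t_j+\sigma_j)}$. Taking their sum and their ratio, we find

$$\sqrt{P_j}\cosh(t_j+\sigma_j)=\sqrt{P_{j-1}}\cosh t_{j-1},\qquad t_j+\sigma_j\ge|t_{j-1}|.\tag{5.4}$$

Equality holds in the second relation if $x_j=\min(U_{j-1},V_{j-1})$.

We call the $2^k$ numbers $\phi=U_0e^{2l\delta}$, with $l$ odd and $|l|<2^k$, the *marked levels*. They lie between $\frac12e^{-4T}$ and $\frac12$. The *marked point* $y$ at such a level is given by $y_0=\phi$ and $y_j=\min(U_{j-1},V_{j-1})$ for $1\le j\le k+1$. Its values $\bar t_j$ of $t_j$ satisfy

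$$\bar t_0=l\delta,\qquad \bar t_j=|\bar t_{j-1}|-\sigma_j.$$

By induction, for $j<k$ the number $\bar t_j$ is an odd multiple of $\delta$ with $|\bar t_j|<2^{k-j}\delta$. Hence $\bar t_k=0$, and

$$y_{k+1}=\sqrt{P_0}=U_0e^{l\delta}.$$

By (5.3), this is the largest value of $x_{k+1}$ at that level. The signs of $\bar t_0,\dots,\bar t_{k-1}$ determine $l$ by backward recursion, so distinct marked levels have distinct sign patterns.

The next theorem shows that a point which nearly maximizes $x_{k+1}$ displays the pattern of its level.

**Theorem 6.** *Put $\eta=\delta^2/10$. Let $X\in Q$ lie at a marked level, with $X_{k+1}\ge e^{-\eta}y_{k+1}$. Then at $X$, for $1\le j\le k$, the difference $v_j-u_j$ has the sign of $\bar t_{j-1}$, and*

$$\min(u_j,v_j)\le\tfrac15\max(u_j,v_j).$$

*Proof.* Put $\eta_j=\frac12\log(P_{j-1}/P_j)\ge0$. By (5.3), $\sum\eta_j\le\eta$. Let $d_j=t_j+\sigma_j-|t_{j-1}|\ge0$. From (5.4) and the convexity of $\log\cosh$,

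$$d_j\tanh|t_{j-1}|\le\eta_j.$$

We claim that $|t_j-\bar t_j|\le3(\eta_1+\dots+\eta_j)/\delta$, a quantity less than $\delta/2$. This is clear for $j=0$. If it holds for $j-1<k$, then $|t_{j-1}|\ge\delta/2$, so $\tanh|t_{j-1}|\ge\delta/3$ and $d_j\le3\eta_j/\delta$. The claim follows, since $|t_j-\bar t_j|\le|t_{j-1}-\bar t_{j-1}|+d_j$.

Thus $v_j-u_j=2\sqrt{P_{j-1}}\sinh t_{j-1}$ has the stated sign, and $\max(u_j,v_j)^2\ge\delta^2P_{j-1}$. On the other hand,

$$u_jv_j=P_{j-1}(1-e^{-2\eta_j})\le\delta^2P_{j-1}/5.$$

Dividing the two estimates completes the proof.

It remains to scale the constraints so that the trajectory of a given term satisfies the hypothesis of Theorem 6 at many levels.

**Theorem 7.** *Assume (3.1), and let $\pi$ be any penalty term on $(E^m)^+$ of defect at most $B$. There is a linear program of size $L$, with $m$ constraints, at most $2\Lambda$ variables and a unique solution, whose trajectory cannot be shadowed by fewer than*

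$$\frac{L\sqrt{mL/B}}{2\cdot10^6\Lambda^3}$$

*segments.*

*Proof.* **Parameters.** Put

$$S=L/5,\qquad \delta=100\Lambda\sqrt{B/(mL)},\qquad \eta=\delta^2/10,$$

and let $k$ be the largest integer with $T=2^k\delta\le S/(240\Lambda)$. From (3.1) we obtain $\Lambda>19$, $\delta\le\frac1{10}$ and $1\le k\le\frac32\Lambda$. Hence $k'+1\le4\Lambda\le m$. Put also

$$\varepsilon=1-e^{-\eta/2},\qquad \Delta=\log(k'/\varepsilon),\qquad D=3T+2\Lambda.$$

Since $\varepsilon\ge\eta/4$, we have $\Delta\le\log(mL)\le\Lambda-1$.

**The random scaling.** Let $h(z)=\log\pi(e^{z_1},\dots,e^{z_m})$. By (2.2a,b), $h$ is Lipschitz, and wherever it is differentiable we have $\partial_ih\ge0$ and $\sum\partial_ih\le1$. Take $o_0,\dots,o_m$ independent and uniform on $[0,S]$, and put

$$z_1=o_1-4S,\qquad z_i=z_1+o_0+o_i\quad(2\le i\le m).$$

Then $-4S\le z_i\le-S$ and $\min z_i=z_1$. By (2.2c) and the definition of the defect, $0\le h(z)-z_1\le B$. The vector $z$ has a density, so $h$ is almost surely differentiable at $z$. Integrating the derivative of $h-z_1$ with respect to $o_0$, and separately with respect to $o_1$, we obtain

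$$\mathsf E\sum_{i\ge2}\partial_ih(z)\le\frac BS,\qquad \mathsf E\Big(1-\sum_{i\ge1}\partial_ih(z)\Big)\le\frac BS.\tag{5.5}$$

We may therefore fix a set $I\subset\{2,\dots,m\}$ of $k'$ indices with

$$\mathsf E\sum_{i\in I}\partial_ih(z)\le\frac{k'B}{(m-1)S}\le\frac{40\Lambda B}{mL}.\tag{5.6}$$

Label the $k'$ affine functions in (5.1) as $\ell_i$, $i\in I$. Our linear program minimizes $x_0$ with the constraint functions

$$g_i(x)=e^{z_i}\ell_i(x)\quad(i\in I),\qquad g_i(x)=e^{z_i}x_{k+1}\quad(i\notin I).$$

Its feasible set is $Q$, whatever the value of $z$.

Let $\Omega$ be the event that $o_1$ and all $o_i$ with $i\in I$ lie in $[D,S-D]$. Then

$$\mathsf P(\Omega^c)\le8\Lambda D/S\le0.1+80\Lambda^2/L\le0.18.$$

Call a fixed vector $\zeta$ a *small shift* if $\zeta_i=a$ for $i\notin I$ and $\zeta_i=a+b_i$ for $i\in I$, where $|a|,|b_i|\le D$. Adding $\zeta$ to $z$ amounts to adding $a$ to $o_1$ and $b_i$ to $o_i$. This translation carries $\Omega$ into the cube $[0,S]^{m+1}$. Thus for every nonnegative measurable function $\chi$,

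$$\mathsf E\,[1_\Omega\,\chi(z+\zeta)]\le\mathsf E\,\chi(z).\tag{5.7}$$

**One marked level.** Fix a marked level $\phi$ other than the largest, with marked point $y$. Let $Q_\phi=Q\cap\{x_0=\phi\}$, and let $A_i$ be the maximum of $\ell_i$ on $Q_\phi$. Averaging $k'$ maximizing points gives $\bar x\in Q_\phi$ with $\ell_i(\bar x)\ge A_i/k'$ for all $i\in I$. None of these objects depends on $z$. We have

$$\tfrac12e^{-3T}\le y_{k+1}\le\tfrac12,\qquad e^{-T}\le A_i/y_{k+1}\le2e^{3T}.\tag{5.8}$$

For the function $1-x_0$ the second statement follows from the first. For $u_j$ and $v_j$, the upper bound follows from (5.2) and $U_0+V_0\le2e^T\sqrt{P_0}$. For the lower bound, replace $y_j,\dots,y_{k+1}$ by zero. The resulting point lies in $Q_\phi$, and there $u_j$ and $v_j$ equal $\sqrt{P_0}\,e^{\mp\bar t_{j-1}}$.

These estimates also show that the program has size $L$. By (5.2), $g_i\le2e^{T-S}\le1$ on $Q$. At $\frac12(y+\bar x)$ every $g_i$ is at least $e^{-4S-4T}/(4k')\ge e^{-L}$. Moreover, all marked levels exceed $e^{-L}$.

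Define $H(s,s')=h(z+\zeta)$, where

$$\zeta_i=\log y_{k+1}+s\quad(i\notin I),\qquad \zeta_i=\log A_i+s'\quad(i\in I).$$

By (5.8), this is a small shift when $|s|\le\eta$ and $-\Lambda\le s'\le0$. We call the level *good* if

$$H(s,0)<H(s+\tfrac\eta2,-\Delta)\qquad\text{for both }s=-\eta\text{ and }s=0.\tag{5.9}$$

To estimate the probability of this, fix either value of $s$ and put

$$H_0=H(s,-\Delta-\tfrac\eta2),\qquad Z_1=H(s,0)-H_0,\qquad Z_2=\tfrac\eta2-H(s+\tfrac\eta2,-\Delta)+H_0.$$

Almost surely, $Z_1$ is the integral of $\sum_{i\in I}\partial_ih$ over a parameter interval of length $\Delta+\eta/2\le\Lambda$. Similarly, $Z_2$ is the integral of $1-\sum_i\partial_ih$ over an interval of length $\eta/2$. Both integrands are nonnegative and are evaluated at small shifts of $z$. By (5.5)–(5.7),

$$\mathsf E[1_\Omega Z_1]\le\frac{40\Lambda^2B}{mL}=0.08\cdot\frac\eta2,\qquad \mathsf E[1_\Omega Z_2]\le\frac BS\cdot\frac\eta2\le0.005\cdot\frac\eta2.$$

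The inequality in (5.9) fails exactly when $Z_1+Z_2\ge\eta/2$. By Markov's inequality, the level fails to be good with probability at most $0.18+2(0.085)<\frac12$.

**The trajectory at a good level.** Let $y^+$ be the marked point of the next larger level, so that $y^+_{k+1}=e^{2\delta}y_{k+1}$. Consider the feasible points

$$Y=(1-\varepsilon)y+\varepsilon\bar x,\qquad Y^+=(1-\varepsilon)y^++\varepsilon\bar x.$$

At both we have $\ell_i\ge e^{-\Delta}A_i$ for all $i\in I$. Their last coordinates are at least $e^{-\eta/2}y_{k+1}$ and $e^{\eta/2}y_{k+1}$ respectively. Also $\Phi(Y)=\phi<\Phi(Y^+)$.

By monotonicity and (5.9), every $x\in Q_\phi$ satisfies

$$\log\pi(g(x))\le H(0,0)<H(\tfrac\eta2,-\Delta)\le\log\pi(g(Y^+)).$$

The maximum of $\pi(g(\cdot))$ at a given level is a concave function of the level. We have just shown that it takes a larger value to the right of $\phi$, so it has a positive supergradient $1/r$ at $\phi$. The maximizers over $Q_\phi$ therefore minimize $\theta(\cdot,r)$. They lie in $G^0$ because $\pi(g(Y))>0$. Thus the trajectory meets the level $\phi$.

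Further, if $x\in Q_\phi$ and $x_{k+1}\le e^{-\eta}y_{k+1}$, then

$$\log\pi(g(x))\le H(-\eta,0)<H(-\tfrac\eta2,-\Delta)\le\log\pi(g(Y)),$$

and $x$ is not on the trajectory. Hence Theorem 6 applies to every trajectory point $X$ at a good level. Since $\frac15<\frac14$, every point $x$ satisfying (2.4) for such an $X$ has the same strict signs of $v_1-u_1,\dots,v_k-u_k$ as $X$.

**Counting.** For some value of $z$, at least $(2^k-1)/2\ge2^k/4$ levels are good. Shadowing segments must then contain points with that many distinct strict sign patterns. Along one segment, $k$ affine functions display at most $k+1\le2\Lambda$ such patterns. So at least $2^k/(8\Lambda)$ segments are needed. By the choice of $k$,

$$2^k\ge\frac{L}{2400\Lambda\delta}=\frac{L\sqrt{mL/B}}{240000\,\Lambda^2},$$

and the theorem is established.

The exponent $\frac32$ persists even if the guaranteed threshold is exponentially small in $m$.

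**Corollary.** *Let $\pi^{(m)}$, $m=2,3,\dots$, be penalty terms on $(E^m)^+$ with $B(\pi^{(m)})\le m^a$ for a fixed $a>0$. There are no constants $K$, $b$ and $c<\frac32$ such that $Km^bL^c$ segments always shadow their trajectories for linear programs of size $L$.*

*Proof.* Take $m=\lceil\log^3L\rceil$ and $B=m^a$. Then (3.1) holds for large $L$, and the bound of Theorem 7 is at least $L^{3/2}$ divided by a fixed power of $\log L$.

## 6. Some Computational Considerations

A difficulty raised in [10] is that $r^*$ is not known in advance, while the parameter should not be allowed to fall below it. The algorithm of Section 4 avoids this by varying $t$ in place of $r$, which extends the barrier device used in [10] to find a starting value. The value of $r$ in (4.6) satisfies

$$\Phi^*-\kappa/t\le\Phi(X)-r\pi_B(g(X))=\varrho(r)\le\Phi^*.$$

The right inequality implies $r\ge r^*$. The left shows that these values form a maximizing sequence for $\varrho$ as $t\to\infty$.

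Theorem 5 counts Newton steps in exact arithmetic. The series for the gradient and Hessian of $F$ converge geometrically, but we have not analyzed truncation or rounding. The size $L$ enters only the schedule of the algorithm, so the same term $\pi_B$ serves for every accuracy.

Theorem 7 applies to any method whose steps shadow the trajectory, however they are computed. It does not apply to methods which visit a few widely separated points of the trajectory, or which choose the term or the scaling after seeing the data. The programs constructed have badly scaled constraints, and all but $O(\Lambda)$ of them are redundant. A factor $\Lambda^{11/2}$ remains between our two bounds.

## 7. Example

The problem treated in [10] is to minimize $\Phi=(x_1-1)^2+(x_2-2)^2$ subject to

$$g_1=x_1-x_2^2\ge0,\qquad g_2=2-x_1-x_2\ge0.$$

Its solution is $(1,1)$, and

$$\Phi-1=\tfrac23(g_1+g_2)+(x_1-1)^2+\tfrac53(x_2-1)^2.$$

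Along the curve $g_1=g_2=s$ we have $\Phi-1=\frac43s+O(s^2)$ as $s\to0$. The geometric mean therefore gives $r^*=\frac43$.

This depends on both constraints being active. Adjoin the redundant constraint $g_3=5-x_1\ge0$. The geometric mean is now of order $s^{2/3}$ along the curve, and its threshold drops to zero.

For the same three constraints, take the term (4.1) with $B=2\log3$, so that $p=1$. Each factor satisfies

$$M_{p_j}(g)\le(\tfrac32)^{1/p_j}\,\frac{g_1+g_2}{2},$$

and the ratio of the two sides tends to 1 along the curve. Since $\sum\beta_j/p_j=1+\log2$, dominated convergence gives

$$r^*=\tfrac43\left(\tfrac23\right)^{1+\log2}\approx0.671.$$
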